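# NEST: Certifiable LLM Evaluation at the Optimal Width via Nested Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

How many labels does it take to certify the risk of an LLM? After $t$ adaptively chosen evaluations from a pool of $N$ items, the CELEUS method of Zhou et al. gives anytime-valid confidence intervals (CIs) of width $O_{\mathbb P}(\log\log t\sqrt{\log t/t})+O(N^{-1/2})$. We improve this guarantee to one with the optimal leading constant. Our method, NEST, has finite-sample anytime coverage for the pool risk and for the population risk. Simultaneously over budgets, its width is at most $2\sqrt{2V(t)\Lambda}$ to first order. Here $V(t)$ is the variance of the best surrogate and the best sampling design for budget $t$, neither of which is known in advance, and $\Lambda\approx\log(1/\alpha)+\log\log\min\{t,N/t\}$. Given a target width $\epsilon$, NEST stops after $(1+o(1))t^*$ labels, where $t^*$ solves $2z_{\alpha/2}\sqrt{V(t^*)}=\epsilon$. Local minimax lower bounds over all adaptive procedures show that both constants are optimal. No smoothness or surrogate accuracy is assumed. We also prove that fixed-weight averages of the per-round signals of CELEUS cannot attain $V(t)$ at all budgets, under any implementable sampling rule.

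## 1 Introduction

Evaluating an LLM often means buying labels for part of a fixed pool and stopping when a CI for the risk is narrow enough. The CI must then be valid at a data-dependent time and under a data-dependent choice of items. Zhou et al. [1] achieve this with CELEUS, which bets on one conditionally unbiased signal per label. Their main results (Theorems 5 and 6) prove coverage and the width bound quoted above. Related constructions appear in [2–4].

The optimal width is left open. The bound in [1] has surplus logarithms and an unspecified constant, and it adds a worst-case term to pass from the pool to the population. Its optimal sampling rule reads the unseen labels and is optimal for one round only. Zhou et al. note the difficulty of optimizing a whole trajectory, and leave tighter constructions and principled strategy selection for future work. Known boundaries [5], applied to their signals, would give the rate $\sqrt{\log\log t/t}$. They would leave the variance unchanged, and the variance determines the leading constant.

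**Key Idea.** We score a surrogate and a sampling intensity together, using one convex loss. Each item accumulates the intensities learned so far and is evaluated when the total passes its own random threshold. Accumulation makes the samples nested. Convexity shows that the accumulated design is as good as the learner's average output. A single learning guarantee therefore controls the variance at every budget.

**Technical Contributions.**

1. We bound the distance to the optimal variance at all budgets simultaneously (Thm. 1). Fixed-weight averages of per-round signals cannot attain this optimum (Thm. 2).
2. We prove finite-sample coverage and width bounds under the data assumptions of [1] (Thms. 3–5). The width is always $O_{\mathbb P}(\sqrt{\log\log t/t})$, and it is $O_{\mathbb P}(N^{-1/2})$ when $t$ is proportional to $N$.
3. We prove matching lower bounds for arbitrary adaptive procedures (Thm. 6), and determine the number of labels needed for a target precision up to a factor $1+o(1)$ (Thm. 7).

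App. A credits the classical ingredients and compares with earlier work.

## 2 Optimal Certifiable Evaluation: Setup and Overview

The pool consists of pairs $(x_j,\ell_j)$, $j\le N$. The feature $x_j\in\mathcal X$ contains the label-free information about item $j$, such as its input and model outputs. The $\sigma$-field on $\mathcal X$ is countably generated. Losses are bounded and rescaled so that $\ell_j\in[0,1]$.

A *procedure* sees all features and may randomize. In each round it chooses a new item, observes its loss, and reports a set $C_t$. We consider two settings, each with a reference law $Q$.

- **(F)** The pool is fixed and arbitrary, and $Q$ is its empirical law. The target is $\theta_0=R_N=N^{-1}\sum_j\ell_j$.
- **(I)** The pairs are i.i.d. from $P$, and $Q=P$. The target is $\theta_0=R_N$ or $\theta_1=R=\mathbb E_P\ell$.

The index $\iota\in\{0,1\}$ specifies the target. A procedure is *anytime-valid* if $\Pr(\exists t\le N:\theta_\iota\notin C_t)\le\alpha$. The empty set has width zero. We write $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

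Under $Q$, put $m(x)=\mathbb E[\ell\mid x]$, $\sigma^2(x)=\operatorname{Var}(\ell\mid x)$ and $\bar\sigma=\mathbb E\sigma$. With the convention $0/0=0$, define for real $t\in(0,N]$

$$
F(\rho)=\min_{\substack{\pi:\mathcal X\to[0,1]\\ \mathbb E\pi\le\rho}}\mathbb E\Big[\frac{\sigma^2}{\pi}-\sigma^2\Big],
\qquad
V_\iota(t)=\frac{F(t/N)+\iota\operatorname{Var}_Q(\ell)}{N}.
$$

This is the variance obtained with the ideal surrogate $m$ and the ideal inclusion probabilities for budget $t$. For $\rho<Q(\sigma>0)$ these are the capped Neyman probabilities $\min\{1,s\sigma\}$, with $s$ chosen to spend the budget [6, 7]. As $t/N\to0$, we have $tV_\iota(t)\to\bar\sigma^2$. Our aim is to attain $V_\iota(t)$ for all $t$ in a single run, without knowing $m$ or $\sigma$.

## 3 The NEST Evaluation Method

**One loss for surrogate and acquisition.** A *strategy* is a pair of functions $g:\mathcal X\to[0,1]$ and $w:\mathcal X\to(0,1]$. Its score and excess score are

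$$
\mathcal S(g,w)=\mathbb E_Q\Big[\frac{(\ell-g)^2}{w}+w\Big],\qquad
\mathcal E(g,w)=\mathcal S(g,w)-2\bar\sigma=\mathbb E_Q\frac{(m-g)^2+(\sigma-w)^2}{w}.
$$

The score is jointly convex, and its infimum is $2\bar\sigma$.

**Learning.** The method runs in stages $n=1,\dots,n_{\max}$. Put $M_n=\lceil n^{2/3}\rceil$, and let $n_{\max}$ be the largest $n\le N^{6/5}$ with $4M_n\le N$. Draw a uniformly random ordering of the pool. Its first $2M_n$ items form the *pilot* $\mathcal P_n$. Odd positions form the training set $A_n$, and even positions form the validation set $B_n$.

A *learner* maps the ordered pairs in $A_n$ to a strategy $(g_n,w_n)$ with $w_n\ge n^{-1/6}$. Coverage will hold for every learner.

For the width results we use a fixed dictionary $(g^{(l)},w^{(l)})_{l\ge1}$ whose first entry is the constant pair $(1/2,1/2)$. The learner minimizes the empirical score on $A_n$ over the candidates $(g^{(l)},w^{(l)}\vee n^{-1/6})$, $l\le n$. The approximation error of the dictionary is

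$$
d_t=\frac1t\sum_{i\le t}\min_{l\le i}\mathcal E(g^{(l)},w^{(l)}).
$$

It is nonincreasing in $t$, and $2\bar\sigma+d_t\le1$. We call the dictionary *dense* if $d_t\to0$ for every $Q$. Dense dictionaries exist (Lemma 8), and one may insert any preferred strategies near the front.

**Nested sampling.** Draw independent uniform variables $U_1,\dots,U_N$ on $[0,1]$ once. Put

$$
\bar g_n=\frac1n\sum_{i\le n}g_i,\qquad \bar w_n=\frac1n\sum_{i\le n}w_i,\qquad \pi_n=\min\Big\{1,\frac{n\bar w_n}{N}\Big\}.
$$

Stage $n$ evaluates the new items of $\mathcal P_n\cup\{j:U_j\le\pi_n(x_j)\}$. These sets increase with $n$. The estimates are

$$
\hat\theta_{0,n}=\frac1N\Big(\sum_{j\in\mathcal P_n}\ell_j+\sum_{j\notin\mathcal P_n}Y_{j,n}\Big),
\qquad
\hat\theta_{1,n}=\frac1{N-2M_n}\sum_{j\notin\mathcal P_n}Y_{j,n},
$$

where

$$
Y_{j,n}=\bar g_n(x_j)+\frac{\mathbf 1\{U_j\le\pi_n(x_j)\}}{\pi_n(x_j)}\big(\ell_j-\bar g_n(x_j)\big).
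$$

**Variance certificate.** Define

$$
\phi_n(x,\ell)=\frac nN(\ell-\bar g_n)^2\Big(\frac1{\pi_n}-1\Big)=(\ell-\bar g_n)^2\Big(\frac1{\bar w_n}-\frac nN\Big)_+\in[0,n^{1/6}].
$$

Thus $\mathbb E_Q\phi_n/n$ is the sampling variance of the design $\pi_n$ with surrogate $\bar g_n$. Let $\hat\phi_n$ be the mean of $\phi_n$ on $B_n$. Let $\hat s_n^2$ be the empirical variance of $\ell$ on $B_n$, with divisor $M_n$. For $\alpha_0\in(0,\alpha)$ put

$$
\hat\Sigma_n=\frac{N}{N-2M_n}\Big(\frac{\hat\phi_n+4\delta_n}{n}+\iota\frac{\hat s_n^2}{N}\Big),
\qquad \delta_n=n^{-1/6}\sqrt{\log(4n/\alpha_0)}.
$$

**Anytime-valid CIs.** Let $h(\nu,a)$ be the smallest $h>0$ with $\Psi(h,\nu)\le a$, where

$$
\Psi(h,\nu)=\min\Big\{2\exp\Big(-\frac{h^2}{2\nu+\frac43\nu^{5/7}h}\Big),\ 2\Phi\Big(-\frac h{\sqrt\nu}\Big)+\Big(\frac{4\nu^{5/7}}h\Big)^{2/3}\Big\}.
$$

A *schedule* is a deterministic list of checkpoints $(\nu_k,a_k)$ with $\alpha_0+\sum_ka_k\le\alpha$. Checkpoint $k$ is issued at the end of the first stage $n$ with $\hat\Sigma_n\le\nu_k$. It gives the interval $\hat\theta_{\iota,n}\pm h(\nu_k,a_k)$.

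For $\eta\in(0,1]$, the *anytime schedule* takes $\alpha_0=\alpha/2$ and

$$
\nu_k=e^{-\eta k},\qquad a_k=\frac{\alpha\eta^2}{12}\big(1+\min\{\eta k,|\eta k-\log N|\}\big)^{-1-\eta},\qquad k\ge0.
$$

Comparison with integrals gives $\sum_ka_k\le\frac{\alpha\eta^2}{12}\cdot3(1+\eta^{-2})\le\alpha/2$.

For a target width $\epsilon<1$, the *precision schedule* runs the anytime schedule at level $\alpha'=\alpha/\log\log(16/\epsilon)$. It adds one checkpoint $(\nu_\epsilon,\alpha-\alpha')$, where $\nu_\epsilon$ is the largest $\nu$ with $\Psi(\epsilon/2,\nu)\le\alpha-\alpha'$.

**Overall procedure.** Each stage has three steps.

1. Extend the pilot and update $\bar g_n$ and $\pi_n$.
2. Evaluate the new items with $U_j\le\pi_n(x_j)$.
3. Compute $\hat\Sigma_n$ and issue the checkpoints it reaches.

After the last stage, evaluate any remaining items. The set $C_t$ is the intersection of $[0,1]$ with all intervals issued using at most $t$ labels, pilot labels included. The order of evaluation does not depend on $\alpha$, $\epsilon$ or the target.

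## 4 Theoretical Analysis

All proofs are in App. B. Results hold in both settings unless one is specified.

**Variance along the whole trajectory.** Let $b_n=N\mathbb E_Q\pi_n$ be the nominal number of labels at stage $n$.

**Theorem 1.** *For any sequence of strategies and every $n$, with $\bar{\mathcal E}_n=n^{-1}\sum_{i\le n}\mathcal E(g_i,w_i)$,*

$$
\frac{\mathbb E_Q\phi_n}{n}\le\min\Big\{V_0(b_n)+\frac{\bar{\mathcal E}_n}{b_n},\ \frac{(\bar\sigma+\bar{\mathcal E}_n/2)^2}{b_n}\Big\}.
$$

CELEUS instead draws an item $I_i$ from a proposal $q_i$ on the unevaluated set $\mathcal J_{i-1}$. With surrogate scores $\tilde\ell_j$, it forms the signal

$$
\hat S_i=\frac1N\Big(\sum_{j\notin\mathcal J_{i-1}}\ell_j+\sum_{j\in\mathcal J_{i-1}}\tilde\ell_j+\frac{\ell_{I_i}-\tilde\ell_{I_i}}{q_i(I_i)}\Big).
$$

Its final estimator averages these signals with deterministic weights. Such averages can fail to be efficient at two budgets, even when $P$ is known.

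**Theorem 2.** *In setting (I), let $x$ take two values, each with positive probability, with conditional standard deviations $0<\sigma_1<\sigma_2$. Fix $0<\rho_1<\rho_2<\bar\sigma/\sigma_2$. There is $K>1$ such that the following holds for all large $N$, and all positive proposals and surrogates determined by the observed past. For at least one $t\in\{\lfloor\rho_1N\rfloor,\lfloor\rho_2N\rfloor\}$, all deterministic weights with $\sum_{i\le t}c_i=1$ satisfy*

$$
\mathbb E\Big(\sum_{i\le t}c_i\hat S_i-R_N\Big)^2\ge K\,V_0(t).
$$

**Coverage and width.**

**Theorem 3.** *For every $N$, every learner and every schedule, NEST is anytime-valid.*

From now on we use the dictionary learner. For $\omega\in(0,1)$ put $\lambda_t=\log\frac{4t}{\alpha_0\omega}$, and define

$$
W_t=\min\Big\{V_0(t)+\frac{d_t}t,\ \frac{(\bar\sigma+d_t/2)^2}{t}\Big\}+\iota\frac{\operatorname{Var}_Q(\ell)}N .
$$

We always have $W_t\le1/(2t)$ and $W_t\le V_\iota(t)+d_t/t$.

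**Theorem 4.** *There is an absolute constant $G$ such that, with probability at least $1-\omega$, the following holds for all $t\le N$ with $t\ge G\lambda_t^3$. Every checkpoint with $\nu_k\ge W_t+G\sqrt{\lambda_t}\,t^{-7/6}$ is issued by round $t$.*

Our main width bound follows. Put

$$
\Lambda_{t,N}=\log(1/\alpha)+\log\big(1+\log\min\{t,N/t\}\big).
$$

**Theorem 5.** *Use the anytime schedule. There is a constant $G_\eta$, depending only on $\eta$, such that with probability at least $1-\omega$, simultaneously for all $t\le N$ with $t\ge G_\eta\lambda_t^3$,*

$$
\operatorname{width}(C_t)\le2\sqrt{2(1+5\eta)\Big(W_t+\frac\eta t\Big)\big(\Lambda_{t,N}+G_\eta\big)}.
$$

In particular, the width is $O_{\mathbb P}(\sqrt{\Lambda_{t,N}/t})$ for every pool and dictionary. In setting (I) with a dense dictionary, $W_t\le V_\iota(t)+o(1/t)$ as $t\to\infty$, uniformly in $N$ and for every $P$.

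**Lower bounds.** A procedure can be tuned to one distribution, so we work on shrinking neighborhoods

$$
\mathcal N(r)=\{P':\|dP'/dP-1\|_\infty\le r\}.
$$

Below, $V_\iota$ and $\bar\sigma$ are computed under $P$. Under $P'$, the pool is i.i.d. from $P'$ and $\theta_1=\mathbb E_{P'}\ell$. The procedure may depend on $N$ and $P$, and all limits are as $N\to\infty$.

**Theorem 6.** *Fix $P$ and $\iota$.*

*(a) Let $t=t_N\to\infty$ with $t\le N$ and $\liminf tV_\iota(t)>0$, and let $r=r_N$ satisfy $rt^{2/5}\to\infty$. Suppose a procedure stops after $\tau\le t$ rounds and reports $C$. For $\iota=1$ it suffices that $\mathbb E_{P'}\tau\le t$ on $\mathcal N(r)$. Then, for every $z>0$,*

$$
\limsup\inf_{P'\in\mathcal N(r)}P'\Big(\theta_\iota\in C,\ \operatorname{width}(C)\le2z\sqrt{V_\iota(t)}\Big)\le2\Phi(z)-1.
$$

*(b) Let $\bar\sigma>0$, $c\in(0,1)$, and $T=T_N\to\infty$ with $T^3\le N$. For every procedure,*

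$$
\inf_{P'\in\mathcal N(T^{-1/3})}P'\Big(\forall t\in[T,T^2]:\ \theta_\iota\in C_t,\ \operatorname{width}(C_t)\le2c\bar\sigma\sqrt{\tfrac{2\log\log t}{t}}\Big)\to0.
$$

By Lemma 8(c), our upper bounds hold uniformly on these neighborhoods. Since $\eta$ is arbitrary, both terms of $\Lambda_{t,N}$ carry the optimal constant in Theorem 5.

- At a fixed fraction $t/N$ with $tV_\iota(t)>0$, we have $\sqrt{2(\Lambda_{t,N}+G_\eta)}\sim z_{\alpha/2}$ as $\alpha\to0$. This matches (a).
- On the range in (b), $tV_\iota(t)\to\bar\sigma^2$ and $\Lambda_{t,N}\sim\log\log t$. Every $c>1$ is therefore attainable, and no $c<1$ is.

**Labels needed for a target precision.** At fixed $\alpha$, the precision schedule attains the Gaussian constant itself. Let $\tau$ be the first round with $\operatorname{width}(C_t)\le\epsilon$, or $N$ if there is none. Put

$$
t^*=\min\{t\in\mathbb N:2z_{\alpha/2}\sqrt{V_\iota(t)}\le\epsilon\}.
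$$

**Theorem 7.** *Fix $P$, $\alpha$ and $\iota$ in setting (I). Let $\epsilon=\epsilon_N\to0$ with $\limsup t^*/N<P(\sigma>0)$. Write $\mathcal N=\mathcal N((t^*)^{-1/3})$, and fix $\delta\in(0,1)$.*

*(a) With a dense dictionary and the precision schedule, uniformly over $P'\in\mathcal N$, NEST reaches width $\epsilon$ within $(1+\delta)t^*$ rounds with probability tending to one, and $\mathbb E_{P'}\tau\le(1+o(1))t^*$.*

*(b) Every procedure that is anytime-valid on $\mathcal N$ satisfies*

$$
\liminf\sup_{P'\in\mathcal N}P'\big(\tau>(1-\delta)t^*\big)>0.
$$

*If $\iota=1$ and it reaches width $\epsilon$ with probability tending to one uniformly on $\mathcal N$, then also $\sup_{P'\in\mathcal N}\mathbb E_{P'}\tau\ge(1-o(1))t^*$.*

## 5 Conclusion

The variance curve $V_\iota(t)$ determines the first-order cost of certifiable evaluation. One learned order of evaluation attains this curve at all budgets. Finite-sample coverage and ignorance of the best surrogate and design add nothing, to first order, to the number of labels needed for a target precision. The scope of these results is discussed in App. C.

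## A Additional Discussions

### A.1 Related work

**Active evaluation.** Shekhar et al. [2] combine adaptive sampling without replacement, control variates and betting. Like [1] and [4], they optimize a one-round criterion. Hsu and Shekhar [3] bound the width under active querying, and state that their bounds may be suboptimal in order. The intervals of [8, 9] have asymptotic coverage at a fixed budget. Zhou, Xie and Liu [10] optimize labeling designs for sequential tests.

**Efficient designs.** The benchmark is classical. The variance $V_0$ is the Godambe–Joshi bound [7] under Neyman allocation [6], and $V_1$ is its two-phase counterpart. Armstrong [11] shows that sequential designs cannot beat the optimized efficiency bound for population parameters. Theorem 6(a) uses the same least-favorable-model idea for CIs, and also covers the random target $R_N$. Learned allocations for treatment-effect experiments are studied in [12–15].

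**Efficient finite-sample intervals.** Exact coverage with Gaussian limiting width is known for i.i.d. data [16–18] and for uniform sampling without replacement [18]. Our radius $h$ follows the Gaussian-approximation approach of [16, 17].

**Borrowed tools.** We use the generalized difference estimator [19] and permanent random numbers [20, 21]. The score $\mathcal S$ is a feature-dependent form of the concomitant-scale loss [22]. Averaging the strategies is online-to-batch conversion [23]. Letting a pilot decide when to issue an interval goes back to Stein [24], and geometric error spending is standard [5]. The expected-time and iterated-logarithm lower bounds have classical precedents in [25] and [26].

To our knowledge, the all-budget guarantee with a learned design, the separation in Theorem 2, and the matching constants for anytime-valid pool-based evaluation are new.

### A.2 Comparison with CELEUS

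**Fixed pools.** Consider a surrogate $\tilde\ell$ and a positive proposal $q$, both functions of the feature. Let $\bar r$ be the mean of $\ell-\tilde\ell$ over the pool, and let $\varsigma^2=\operatorname{Var}(\hat S_1)>0$. The pair $g=\tilde\ell+\bar rNq$, $w=\varsigma Nq$ has score $2\varsigma$. Clipping $g$ to $[0,1]$ and $w$ at $1$ cannot increase the score.

If this strategy is dictionary entry $l$, then $tW_t\le(\varsigma+l/(2t))^2$. Putting grids of shifts and scales in the dictionary therefore lets NEST select among the strategies of [1].

**Population correction.** With the settings of [1], namely $\alpha=0.05$ split evenly, the correction alone contributes $2.96/\sqrt N$ to the width before clipping to $[0,1]$. In contrast, $2z_{\alpha/2}\sqrt{V_1(t)}\le1.96/\sqrt t$. This precision thus has $t^*\le\lceil0.44N\rceil$ for every $P$.

## B Detailed Proofs

### B.1 Preliminaries

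We use three standard inequalities.

- **Hoeffding** [27]. A mean of $M$ variables in $[0,b]$, drawn i.i.d. or uniformly without replacement, deviates from its expectation by more than $u$ in a given direction with probability at most $e^{-2Mu^2/b^2}$.
- **Bernstein.** Let $S$ be a sum of independent centered variables bounded in absolute value by $b$, with variance $\Sigma$. Then $\Pr(S>h)\le\exp(-h^2/(2\Sigma+2bh/3))$.
- **Berry–Esseen** [28]. For the same $S$ with $\Sigma>0$, $\sup_y|\Pr(S\le y\sqrt\Sigma)-\Phi(y)|\le b/\sqrt\Sigma$.

**Lemma 8.**

*(a) The function $\rho F(\rho)$ is nonincreasing, tends to $\bar\sigma^2$ as $\rho\to0$, and is positive exactly when $\rho<Q(\sigma>0)$. Also $tV_\iota(t)\le1/4$.*

*(b) For $0<t'\le t\le N$, $V_0(t')-V_0(t)\le\frac14(1/t'-1/t)$.*

*(c) Replacing $P$ by $P'\in\mathcal N(r)$, $r\le1/2$, increases $tV_\iota(t)$ and $d_t$ by at most an absolute constant times $r$.*

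*(d) Dense dictionaries exist.*

*Proof.* (a) If $\rho\ge Q(\sigma>0)$, then $\pi=\mathbf 1\{\sigma>0\}$ gives $F(\rho)=0$. Otherwise choose $s$ with $\mathbb E\min\{1,s\sigma\}=\rho$. The function $\min\{1,s\sigma\}$ minimizes $\sigma^2/\pi+\pi/s^2$ pointwise, so it is optimal. Hence

$$
\rho F(\rho)=\mathbb E[\sigma(1-s\sigma)_+]\;\mathbb E\min\{1/s,\sigma\}.
$$

Both factors are positive, are nonincreasing in $s$, and tend to $\bar\sigma$ as $s\to0$. Finally, taking $\pi\equiv t/N$ gives $tV_\iota(t)\le\operatorname{Var}(\ell)\le1/4$.

(b) The optimal $\pi$ for budget $t$ has $\mathbb E[\sigma^2/\pi]\le N/(4t)$. Use $(t'/t)\pi$ for budget $t'$.

(c) For the same $\pi$, the design $\pi/(1+r)$ is feasible under $P'$. The conditional variance under $P'$ is at most $\mathbb E_{P'}[(\ell-m)^2\mid x]$. So, with $\rho=t/N$,

$$
F_{P'}(\rho)\le(1+r)\,\mathbb E_P\big[(1+r)\sigma^2/\pi-\sigma^2\big]\le F_P(\rho)+O(r/\rho).
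$$

The variance of $\ell$, every score, and the infimum $2\bar\sigma$ of the scores change by factors in $[1-r,1+r]$. This gives both claims.

(d) Enumerate the strategies that are rational-valued simple functions over a countable generating algebra. For rational $\gamma\in(0,1)$, the pair $(m,\sigma\vee\gamma)$ has excess score at most $\gamma$. It is an $L^2(Q)$ limit of listed strategies with $w\ge\gamma$, and the score is continuous along such a sequence. ∎

**Lemma 9.** *For $S$ as above, if $\Sigma\le\nu$ and $b\le2\nu^{5/7}$, then $\Pr(|S|>h)\le\Psi(h,\nu)$. Moreover, for $L\ge\log(2/a)$,*

$$
h(\nu,a)\le\sqrt{2\nu L}+\tfrac43\nu^{5/7}L.
$$

*Proof.* Bernstein's inequality gives the first term of $\Psi$, and solving the quadratic gives the bound on $h$. For $\Sigma>0$, the Berry–Esseen and Chebyshev inequalities give

$$
\Pr(|S|>h)\le2\Phi(-h/\sqrt\nu)+\min\{2b/\sqrt\Sigma,\ \Sigma/h^2\}.
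$$

The minimum is at most $(2b/\sqrt\Sigma)^{2/3}(\Sigma/h^2)^{1/3}=(2b/h)^{2/3}$. The case $\Sigma=0$ is trivial. ∎

### B.2 Proof of Theorem 1

Write $g=\bar g_n$, $w=\bar w_n$, $s=n/N$ and $c=1/s$. Convexity gives $\mathcal E(g,w)\le\bar{\mathcal E}_n$.

Fix $x$ and put $f(u)=\sigma^2/u+u$, so that $f\ge2\sigma$. We claim that

$$
f(w\wedge c)-f(u)\le f(w)-2\sigma\qquad\text{for all }u\in[0,c]. \tag{1}
$$

This is clear if $f(w\wedge c)\le f(w)$. Otherwise $c<w$ and $f(c)>f(w)$. Convexity then gives $f(u)\ge f(c)$, so the left side is nonpositive.

Let $p$ attain $F(b_n/N)$. We have the identities

$$
\mathbb E[\phi_n\mid x]+\frac{\pi_n}s=(m-g)^2\Big(\frac1w-s\Big)_++f(w\wedge c)-s\sigma^2,
$$

$$
s\Big(\frac{\sigma^2}p-\sigma^2\Big)+\frac ps=f(p/s)-s\sigma^2 .
$$

By (1), the first expression exceeds the second by at most $(m-g)^2/w+f(w)-2\sigma$, which has mean $\mathcal E(g,w)$. Since $\mathbb Ep\le\mathbb E\pi_n$, we obtain $\mathbb E\phi_n\le sF(b_n/N)+\bar{\mathcal E}_n$. Divide by $n$ and use $b_n\le n$ to get the first bound.

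For the second bound, $b_n\le n\mathbb Ew$ and the AM–GM inequality give

$$
\frac{b_n}{n}\,\mathbb E\phi_n\le\mathbb Ew\cdot\mathbb E\frac{(\ell-g)^2}{w}\le\frac{\mathcal S(g,w)^2}4\le(\bar\sigma+\bar{\mathcal E}_n/2)^2. \qquad\blacksquare
$$

### B.3 Proof of Theorem 2

Given the pool, the errors $\hat S_i-R_N$ are martingale differences. With $v_i=\mathbb E(\hat S_i-R_N)^2$, the smallest mean squared error at budget $t$ is therefore $(\sum_{i\le t}1/v_i)^{-1}$.

For $k=1,2$, let $Na_k(i)$ be the expected number of unevaluated items of type $k$ after round $i$. Round $i$ selects type $k$ with probability $p_{ik}=N(a_k(i-1)-a_k(i))$. Given the observed past and $I_i$, the unevaluated losses are independent with variances $\sigma^2(x_j)$. This and Cauchy–Schwarz give

$$
v_i\ge\frac1{N^2}\,\mathbb E\sum_{j\in\mathcal J_{i-1}}\sigma^2(x_j)\Big(\frac1{q_i(j)}-1\Big)
\ge\sum_k\frac{\sigma_k^2a_k(i-1)^2}{p_{ik}}-\frac1{4N}.
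$$

For $i\le\rho_2N$ the last sum is at least $\sigma_1^2(1-\rho_2)^2$, so the subtracted term is negligible.

Put $y_k(i)=\sigma_k^{-2}(1/a_k(i)-1/a_k(0))$ and $H(y)=(1/y_1+1/y_2)^{-1}$. Since $y_k(i)-y_k(i-1)\ge p_{ik}/(N\sigma_k^2a_k(i-1)^2)$, we get, uniformly,

$$
\frac1{Nv_i}\le(1+o(1))\,H\big(y(i)-y(i-1)\big). \tag{2}
$$

On positive vectors $H$ is superadditive, with equality only for proportional vectors. Writing $\pi_k(t)=1-a_k(t)/a_k(0)$, we also have

$$
\frac1{H(y(t))}=\sum_kP(x=k)\,\sigma_k^2\Big(\frac1{\pi_k(t)}-1\Big),\qquad\sum_kP(x=k)\,\pi_k(t)=\frac tN .
$$

Suppose the theorem fails. Then along a subsequence both budgets $t_l=\lfloor\rho_lN\rfloor$ admit error at most $(1+o(1))V_0(t_l)$. Summing (2) shows that $\pi(t_l)$ asymptotically minimizes the problem defining $F(\rho_l)$. Its minimizer is unique, so $\pi_k(t_l)\to s_l\sigma_k<1$, where $s_l=\rho_l/\bar\sigma$. Hence $y(t_l)$ has a limit $y^{(l)}$.

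Now sum (2) separately over $i\le t_1$ and $t_1<i\le t_2$. Efficiency at $t_2$ forces

$$
H(y^{(2)})\le H(y^{(1)})+H(y^{(2)}-y^{(1)}).
$$

Thus $y^{(1)}$ and $y^{(2)}$ are proportional. But $y_1^{(l)}/y_2^{(l)}$ is a constant multiple of $(1-s_l\sigma_2)/(1-s_l\sigma_1)$, which is strictly decreasing in $s_l$. This is a contradiction. ∎

### B.4 Proof of Theorem 3

For $\iota=0$, let $\mathcal G_n$ be generated by the pool and the random ordering. For $\iota=1$, let it be generated by the ordering and the pairs in $\mathcal P_n$. In both cases $\hat\Sigma_1,\dots,\hat\Sigma_n$ and the first $n$ strategies are $\mathcal G_n$-measurable.

**Step 1: Conditional independence.** Given $\mathcal G_n$, the error $\hat\theta_{\iota,n}-\theta_\iota$ is a sum over $j\notin\mathcal P_n$ of independent centered terms. These are $(Y_{j,n}-\ell_j)/N$ for $\iota=0$, and $(Y_{j,n}-R)/(N-2M_n)$ for $\iota=1$.

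We have $Y_{j,n}\in[1-1/\pi_n,1/\pi_n]$, $\pi_n\ge n^{5/6}/N$ and $N-2M_n\ge N/2$. Each term is therefore bounded in absolute value by $2n^{-5/6}$. The conditional variances in the two cases are

$$
\Sigma_n=\frac1{nN}\sum_{j\notin\mathcal P_n}\phi_n(x_j,\ell_j),
\qquad
\Sigma_n=\frac N{N-2M_n}\Big(\frac{\mathbb E_P\phi_n}n+\frac{\operatorname{Var}_P(\ell)}N\Big).
$$

**Step 2: The certificates hold.** The function $\phi_n$ depends only on the training data.

For $\iota=0$, condition on the pool and the ordered set $A_n$. Then $B_n$ is a uniform sample from the complement of $A_n$, and the mean of $\phi_n$ over this complement is at least $n\Sigma_n$. Hoeffding's inequality gives $n\Sigma_n\le\hat\phi_n+\delta_n$, except with probability $(\alpha_0/4n)^2$.

For $\iota=1$, the validation pairs are i.i.d. and independent of the training pairs. Apply Hoeffding's inequality to $\phi_n$, $\ell^2$ and $\ell$. Except with probability $3(\alpha_0/4n)^2$,

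$$
\mathbb E_P\phi_n\le\hat\phi_n+\delta_n,\qquad\operatorname{Var}_P(\ell)\le\hat s_n^2+3n^{-1/6}\delta_n .
$$

Since $n^{-1/6}/N\le1/n$, these imply $\Sigma_n\le\hat\Sigma_n$. In both cases, summing over $n$ gives $\Pr(\exists n:\Sigma_n>\hat\Sigma_n)\le\alpha_0$.

**Step 3: Checkpoints.** Let $E_{k,n}\in\mathcal G_n$ be the event that checkpoint $k$ is issued at stage $n$ and $\Sigma_n\le\hat\Sigma_n$. On this event $\Sigma_n\le\nu_k$. Also $n^{-7/6}\le\hat\Sigma_n\le\nu_k$, so $2n^{-5/6}\le2\nu_k^{5/7}$. By Lemma 9, the conditional probability that the interval misses its target is at most $a_k$.

For fixed $k$ the events $E_{k,n}$ are disjoint. The total miscoverage probability is thus at most $\alpha_0+\sum_ka_k\le\alpha$. ∎

### B.5 Proof of Theorem 4

Implied constants in this proof are absolute. Put $e_n=n^{-1/6}\sqrt{\lambda_n}$, so that $\delta_n\le e_n$.

**Step 1: Concentration.** With probability at least $1-\omega$, the following hold for all $n\le n_{\max}$.

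1. Each of the $n$ candidates has empirical score within $O(e_n)$ of its score.
2. $\hat\phi_n\le\frac N{N-M_n}\mathbb E_Q\phi_n+O(e_n)$ and $\hat s_n^2\le\operatorname{Var}_Q(\ell)+O(e_n)$.
3. At most $b_n+2M_n+O(\sqrt{b_n\lambda_n}+\lambda_n)$ labels are used through stage $n$.

Item 1 is Hoeffding's inequality for variables in $[0,2n^{1/6}]$. For item 2, apply it to $\phi_n$ given the training data, and to $(\ell-\mathbb E_Q\ell)^2$. For item 3, condition on the pilot. The inclusion indicators of the other items are independent with total mean at most $b_n$, so Bernstein's inequality applies. There are at most $2n+3$ one-sided events at stage $n$, and assigning each the failure probability $e^{-4\lambda_n}$ suffices.

Raising $w$ to the floor $i^{-1/6}$ increases its score by at most $i^{-1/6}$. Item 1 therefore gives

$$
\bar{\mathcal E}_n\le d_n+O\Big(\frac1n\sum_{i\le n}e_i\Big)=d_n+O(e_n). \tag{3}
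$$

**Step 2: Choice of stage.** Let $t\ge G\lambda_t^3$ with $G$ large. Then $t^{-1/5}\le e_t\le1$. Also $N\ge2000$, so $n_{\max}=\lfloor N^{6/5}\rfloor$. The sequence $b_n$ has increments in $[0,1]$, and it satisfies $n^{5/6}\le b_n\le n$ and $b_{n_{\max}}\ge N-1$.

If $b_n\le t$, then $n\le t^{6/5}$ and $\lambda_n\le\frac65\lambda_t$. By item 3, stage $n$ then ends within $b_n+G_1t^{4/5}$ labels, for an absolute constant $G_1$.

Take the largest $n$ with $b_n\le t-G_1t^{4/5}$. This stage ends by round $t$, and

$$
n\ge b_n\ge t-G_1t^{4/5}-1\ge t/2.
$$

**Step 3: Its certificate.** For this stage, $e_n=O(e_t)$ and $M_n/N=O(t^{-1/5})$. Since $d_i$ is nonincreasing and $i\,d_i$ is nondecreasing, $d_n\le d_t+O(t^{-1/5})$. Theorem 1, (3) and Lemma 8(b) now give

$$
\frac{\mathbb E_Q\phi_n}n\le\min\Big\{V_0(t)+\frac{d_t}t,\ \frac{(\bar\sigma+d_t/2)^2}t\Big\}+O(e_t/t).
$$

Together with item 2 and $W_t\le1/(2t)$, this yields $\hat\Sigma_n\le W_t+O(e_t/t)$. Every checkpoint with $\nu_k$ at least this large is issued by stage $n$. ∎

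### B.6 Proof of Theorem 5

Put $u=W_t+\eta/t$, so that $tu\in[\eta,3/2]$. Choose $k$ with $u\le\nu_k<e^\eta u$. If $t/\lambda_t^3$ is large enough in terms of $\eta$, Theorem 4 shows that checkpoint $k$ is issued by round $t$.

Since $\eta k=\log t+O_\eta(1)$, there is a constant $G_\eta'$ with

$$
\log(2/a_k)\le L:=(1+\eta)(\Lambda_{t,N}+G'_\eta).
$$

By Lemma 9,

$$
\operatorname{width}(C_t)\le2\sqrt{2e^\eta uL}+6u^{5/7}L.
$$

The ratio of the second term to the first is $O_\eta(t^{-3/14}\sqrt{\lambda_t})$, which is $O_\eta((\lambda_t^3/t)^{1/6})$. On $(0,1]$ we have $e^\eta(1+\eta)<1+5\eta$. A large enough $G_\eta$ therefore absorbs the second term. ∎

### B.7 Proof of Theorem 6(a)

Put $\rho=t/N$, and take $v_0>0$ with $tV_\iota(t)\ge v_0$ for large $N$. Fix $\gamma\in(0,v_0/4)$. Implied constants may depend on $\gamma$. Moments of functions of $x$ are taken under $P$.

**Step 1: An information bound for every evaluated set.** Put $\tilde\sigma=\sigma\vee\gamma\le1/2$. Choose $s$ so that $\pi=\min\{1,s\tilde\sigma\}$ has mean $\rho$. Define

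$$
\kappa=\frac\rho s\le\frac12,\qquad p=\frac\rho\pi=\max\Big\{\rho,\frac\kappa{\tilde\sigma}\Big\}\le\frac1{2\gamma},\qquad \chi=\frac{(\rho^2\tilde\sigma^2-\kappa^2)_+}{\rho}\le\frac14 .
$$

By the definition of $F$,

$$
J:=\mathbb E[p\sigma^2]\ge tV_0(t)+\rho\,\mathbb E\sigma^2. \tag{4}
$$

We have $p^2\tilde\sigma^2=\kappa^2+\rho\chi$, and $\pi=1$ wherever $\chi>0$. Hence, for every $S\subseteq[N]$,

$$
\frac1t\sum_{j\in S}(p^2\sigma^2)(x_j)\le\kappa^2\frac{|S|}t+\frac1N\sum_{j\le N}\chi(x_j),
\qquad
\kappa^2+\mathbb E\chi=\mathbb E[p\tilde\sigma^2]\le J+\frac\gamma2. \tag{5}
$$

**Step 2: A prior with a nearly Gaussian posterior.** Put $a=p-(1-\iota)\rho$ and

$$
\frac{dP_\vartheta}{dP}=\big[1+\vartheta\iota\rho(m-R)\big]\big[1+\vartheta a(\ell-m)\big].
$$

Let $\vartheta=\zeta/\sqrt t$, where $\zeta$ is $N(0,1/\gamma)$ conditioned on $|\zeta|\le t^{1/10}$. For large $N$, all these laws lie in $\mathcal N(r)$. It suffices to bound the probability in the theorem under the resulting mixture.

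Let $S$ be the evaluated set. The selection and stopping rules do not depend on $\vartheta$. The likelihood is therefore proportional to $\prod(1+\vartheta\psi)$, where $\psi$ runs through

$$
\iota\rho(m(x_j)-R)\quad(j\le N),\qquad a(x_j)(\ell_j-m(x_j))\quad(j\in S).
$$

Put $Z=t^{-1/2}\sum\psi$ and $I=t^{-1}\sum\psi^2$. As the $\psi$ are bounded, the log-likelihood is

$$
\zeta Z-\zeta^2I/2+O(t^{-1/5}I),
$$

uniformly on the support of the prior.

Here $I=O(1+\tau/t)$. Under $P_\vartheta$, the variable $Z$ is a drift of size $O(|\zeta|(1+\tau/t))$ plus a stopped martingale of variance $O(1)$. Thus $I$ and $Z$ are tight under the mixture. It follows that the posterior of $\zeta$ is within $o_{\mathbb P}(1)$ in total variation of $N\big(Z/(I+\gamma),1/(I+\gamma)\big)$.

**Step 3: Population risk.** Let $\iota=1$ and $K=J+\rho\operatorname{Var}(m)$. By (4), $K\ge tV_1(t)\ge v_0$. Direct expansion gives

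$$
\sqrt t\,(\mathbb E_{P_\vartheta}\ell-R)=K\zeta+O(t^{-3/10}).
$$

Put $\Gamma(y)=2\Phi(\sqrt y)-1$, which is increasing and concave. A set of width $2z\sqrt{V_1(t)}$ contains the target with posterior probability at most $\Gamma(z^2(I+\gamma)/K)+o_{\mathbb P}(1)$.

Optional stopping, (5) and $\mathbb E\tau\le t$ give $\mathbb EI\le K+\gamma/2+o(1)$ under the mixture. By Jensen's inequality, the mixture probability is at most $\Gamma(z^2(1+2\gamma/v_0))+o(1)$. Let $\gamma\to0$.

**Step 4: Pool risk.** Let $\iota=0$. Given $\zeta$ and the observations, the unevaluated losses are independent. Their means are $m+\vartheta a\sigma^2$ and their variances are $\sigma^2+O(|\vartheta|)$. Hence $\sqrt tR_N$ equals an observed quantity plus $B\zeta+\xi$, where $\xi$ is conditionally centered with variance $D+o(1)$, and

$$
B=\frac1N\sum_{j\notin S}(a\sigma^2)(x_j),\qquad D=\frac\rho N\sum_{j\notin S}\sigma^2(x_j).
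$$

The summands of $\xi$ are bounded by $t^{-1/2}$. Its conditional law is therefore uniformly within $o(1)$ of $N(0,D)$ in Lévy distance. To see this, use Berry–Esseen when its variance exceeds $t^{-1/2}$, and Chebyshev otherwise.

So the posterior of $\sqrt tR_N$ is within $o_{\mathbb P}(1)$, in Lévy distance, of a normal law with variance

$$
D+\frac{B^2}{I+\gamma}\ge D+2B-I-\gamma.
$$

Chebyshev's inequality for martingales gives $I=t^{-1}\sum_{j\in S}(a^2\sigma^2)(x_j)+o_{\mathbb P}(1)$. Since $a+\rho=p$,

$$
D+2B-I=\frac1N\sum_{j\le N}\big((2p-\rho)\sigma^2\big)(x_j)-\frac1t\sum_{j\in S}(p^2\sigma^2)(x_j)+o_{\mathbb P}(1).
$$

By (5) and $|S|\le t$, this is at least $J-\rho\mathbb E\sigma^2-\gamma/2-o_{\mathbb P}(1)$. By (4), the normal law has variance at least $tV_0(t)-2\gamma$ with probability tending to one. The mixture probability is thus at most $\Gamma(z^2/(1-2\gamma/v_0))+o(1)$. Let $\gamma\to0$. ∎

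### B.8 Proof of Theorem 6(b)

**Step 1: Reduction to one parameter.** Choose $\gamma>0$ with $\mu:=\mathbb E[\sigma^2/(\sigma\vee\gamma)]>c\bar\sigma$. Choose $c_1$ and $c_2$ with $c\bar\sigma/\mu<c_1$ and $c_1^2<c_2<1$. Put

$$
\psi=\frac{\ell-m}{\sigma\vee\gamma},\qquad dP_\vartheta=(1+\vartheta\psi)\,dP.
$$

The features have the same law for all $\vartheta$. Also $\mathbb E[\psi^2\mid x]\le1$, and the population risk is $R+\mu\vartheta$. Let $\vartheta$ be uniform on $[-\Delta,\Delta]$, where $\Delta=T^{-2/5}$. For large $T$ these laws lie in $\mathcal N(T^{-1/3})$.

Set $L=\log\log T$, $M=\lceil\log T\rceil$ and $K=\lfloor\log T/\log M\rfloor$. For $0\le k\le K$ define

$$
t_k=TM^k\le T^2,\qquad r_k=c_1\sqrt{2L/t_k},\qquad D_k=\bigcap_{i\le k}(\hat\vartheta_i-r_i,\hat\vartheta_i+r_i).
$$

Here $R+\mu\hat\vartheta_i$ is the midpoint of the convex hull of $C_{t_i}$, and $\hat\vartheta_i=0$ if there is no midpoint. Let $p_k$ be the mixture probability that $\vartheta\in D_k$.

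By Chebyshev, $|R_N-R-\mu\vartheta|\le1/T=o(r_K)$ except with probability $1/(4T)$. For either target, the event in the theorem therefore has mixture probability at most $p_K+o(1)$. We show that $p_K\to0$. All error terms below are uniform in $k$ and $\vartheta$.

**Step 2: The parameter is rarely near an endpoint.** Let $e$ be any statistic of the first $t_{k-1}$ rounds, and put $q(\vartheta)=P_\vartheta(|e-\vartheta|\le r_k)$.

Each label contributes at most $2(\vartheta-\vartheta')^2$ to the Kullback–Leibler divergence between $P_\vartheta$ and $P_{\vartheta'}$. By Pinsker's inequality, the laws of these rounds differ by at most $\sqrt{t_{k-1}}|\vartheta-\vartheta'|$ in total variation. Moreover $r_k\sqrt{t_{k-1}}\to0$.

For a fixed integer $n$, the events $\{|e-\vartheta-3ir_k|\le r_k\}$, $0\le i<n$, are disjoint. Hence

$$
\sum_{i<n}q(\vartheta+3ir_k)\le1+o(1).
$$

Since $r_k/\Delta\to0$, the prior mean of $q$ is at most $1/n+o(1)$. As $n$ is arbitrary, this mean is $o(1)$.

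Apply this to both endpoints of $D_{k-1}$, defined arbitrarily when it is empty. The event $E_k(\vartheta)=\{[\vartheta-r_k,\vartheta+r_k]\subset D_{k-1}\}$ then has mixture probability at least $p_{k-1}-o(1)$.

**Step 3: Each scale costs coverage.** The log-likelihood ratio of $P_{\vartheta\pm r_k}$ to $P_\vartheta$ over $t_k$ rounds is a sum of terms

$$
\log\Big(1\pm\frac{r_k\psi}{1+\vartheta\psi}\Big).
$$

Under $P_\vartheta$, the bounded variable $\psi/(1+\vartheta\psi)$ has conditional mean zero and conditional second moment at most $1+o(1)$. The sum therefore has drift at least $-(1+o(1))c_1^2L$, and its martingale part has variance $O(L)$. So both likelihood ratios exceed $e^{-c_2L}$ with probability $1-o(1)$.

On $E_k(\vartheta)$, both points $\vartheta\pm r_k$ lie in $D_{k-1}$, and at most one lies in $D_k$. With $f(\vartheta)=P_\vartheta(\vartheta\in D_{k-1}\setminus D_k)$, a change of measure gives

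$$
f(\vartheta+r_k)+f(\vartheta-r_k)\ge e^{-c_2L}\big(P_\vartheta(E_k(\vartheta))-o(1)\big).
$$

Integrating against the prior over $|\vartheta|\le\Delta-r_k$ yields

$$
2(p_{k-1}-p_k)\ge e^{-c_2L}(p_{k-1}-o(1)).
$$

Summing over $k$ gives $2\ge K(\log T)^{-c_2}(p_K-o(1))$. Since $K(\log T)^{-c_2}\to\infty$, we conclude that $p_K\to0$. ∎

Both lower bounds remain true if an evaluation reveals the full label rather than only its loss, because the likelihood ratios are unchanged.

### B.9 Proof of Theorem 7

Put $\nu^\circ=\epsilon^2/(4z_{\alpha/2}^2)$. By Lemma 8(a) and the hypothesis, there is $v_0>0$ such that, for large $N$, $tV_0(t)\ge v_0$ for all $t\le t^*$. Thus $t^*\to\infty$. Since $V_\iota(t^*)\le\nu^\circ<V_\iota(t^*-1)$, we also have $\nu^\circ\asymp1/t^*$. Monotonicity of $tV_0(t)$ gives

$$
V_\iota(t_1)-V_\iota(t_2)\ge V_0(t_1)(1-t_1/t_2)\qquad(t_1\le t_2). \tag{6}
$$

**(a)** We may assume that $\delta$ is small enough that $(1+2\delta)t^*\le N$ for large $N$. For fixed $c<1$, the second term in $\Psi(\epsilon/2,c\nu^\circ)$ tends to $2\Phi(-z_{\alpha/2}/\sqrt c)<\alpha$. As $\alpha'\to0$, it follows that $\nu_\epsilon\ge\nu^\circ-o(1/t^*)$.

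Let $(1+\delta/2)t^*\le t\le N$. By (6),

$$
V_\iota(t)\le\nu^\circ-\frac{v_0\delta}{3t^*}.
$$

Apply Theorem 4 under $P'\in\mathcal N$ with $\omega=t^{-3}$, so that $\lambda_t=O(\log t)$. By Lemma 8(c) and density of the dictionary, its threshold is at most $V_\iota(t)+o(1/t)$, uniformly in $P'$ and $t$. This is below $\nu_\epsilon$ for large $N$. Hence

$$
P'(\operatorname{width}(C_t)>\epsilon)\le t^{-3}.
$$

This proves the claim in probability. Summing over $t$ gives $\mathbb E_{P'}\tau\le(1+\delta)t^*$ for large $N$, and $\delta$ is arbitrary.

**(b)** Put $t=\lfloor(1-\delta)t^*\rfloor$. By (6) with $t_2=t^*-1$, there is a fixed $z<z_{\alpha/2}$ such that $\epsilon\le2z\sqrt{V_\iota(t)}$ for large $N$. Apply Theorem 6(a) to the procedure stopped at $\tau\wedge t$. Together with coverage, it gives

$$
\inf_{P'\in\mathcal N}P'(\tau\le t)\le\alpha+2\Phi(z)-1+o(1),
$$

and $\alpha+2\Phi(z)-1<1$.

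For the last claim, suppose that $\sup_{P'\in\mathcal N}\mathbb E_{P'}\tau\le t$ along a subsequence. The set $C_\tau$ covers and has width at most $\epsilon$ with probability at least $1-\alpha-o(1)$, uniformly on $\mathcal N$. Theorem 6(a) then gives $1-\alpha\le2\Phi(z)-1$, a contradiction. As $\delta$ is arbitrary, the claim follows. ∎

## C Limitations and Discussion

The guarantees concern a new procedure, and we do not claim that CELEUS itself attains them. Coverage holds at every sample size, but optimality is asymptotic. The remainder in Theorem 4 is of order $t^{-1/6}\sqrt{\log t}$ relative to $1/t$, and $d_t$ can decay slowly. We report no experiments and make no claim of savings at current benchmark sizes.

At fixed $\alpha$, the anytime schedule uses a union bound, so we do not characterize every attainable width profile. The exact Gaussian constant is attained at one prespecified precision. The lower bounds concern i.i.d. pools, and the lower bound on the expected number of labels is proved only for the population risk.
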